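\documentclass[twoside]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newenvironment{Proof}{\noindent{\sc Proof.}}{\qed}
\def\RR{{\mathbb R}}
\def\SS{{\mathbb S}}
\def\EE{{\mathbb E}}
\def\D{{\mathcal D}}
\def\J{{\mathcal J}}
\def\eps{\boldsymbol{\epsilon}}
\def\sgn{\mathop{\rm sgn}}
\def\la{\lessapprox}

\title{Exact recovery of ReLU networks with closely spaced neurons by weight decay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose that the values of a shallow ReLU network at $n$ random points of the sphere $\SS^q$, $q\ge2$, are interpolated by a network of unrestricted width with the least weight decay penalty. We determine how large $n$ must be, in terms of the angles between the neurons, for the interpolant to be the original network. For every network with $m$ neurons, the threshold is $\max(\delta^{-1},\delta_-^{-\beta})$, up to a factor polynomial in $m$ and in the logarithm of this quantity. Here $\delta$ is the least angle between two neurons, $\delta_-$ is the least angle between two neurons of opposite signs, and $\beta=\max\{3q/(q+3),2q/(q+1)\}$. For $q\ge3$ and wide networks with random signs, whose neurons do not crowd along an equator, the threshold is $(\sum_j\delta_j^{-3})^{q/(q+3)}$ up to logarithmic factors, where $\delta_j$ is the angle from the $j$-th neuron to its nearest neighbor. The proofs rest on the localization of the inverse of the ReLU integral operator near equators.
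\end{abstract}

\section{Introduction}\label{intro}

A shallow ReLU network on the unit sphere $\SS^q\subset\RR^{q+1}$ is a function
\begin{equation}\label{net}
x\mapsto v\cdot x+\sum_{j=1}^m a_j(w_j\cdot x)_+,\qquad v\in\RR^{q+1},\ a_j\in\RR,\ w_j\in\SS^q .
\end{equation}
Up to the linear term, this is a zonal function network with centers $w_j$. By homogeneity, minimizing the weight decay penalty on the nonlinear units is the same as minimizing the \emph{cost} $\sum|a_j|$ \cite{nts}. Suppose that the data are produced by one such network, the \emph{teacher}, and are fitted by a network of unrestricted width and least cost. How many samples are needed before the result is exactly the teacher?

This is the neural network version of the super-resolution problem for a sum of point masses \cite{cf,dg}, in which the decisive parameter is the separation of the masses. For ReLU networks, recovery has been studied for orthogonal teachers \cite{as}, for one or two neurons \cite{whcp}, and for separated teachers under the population loss \cite{zg}. To our knowledge, the dependence of the sample size on the separation has not been determined, even for two neurons.

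The purpose of this paper is to determine it in every fixed dimension $q\ge2$. The tool comes from approximation theory. Mhaskar \cite{mh} observed that the spherical harmonic coefficients of $|t|$ alternate in sign, and that as a result the associated kernels are localized near an equator rather than near a pole. Thus, a bump of width $\delta$ at $w$ is a continuous network whose density is concentrated within $\delta$ of the equator $w^\perp$ and has squared $L^2$ norm of order $\delta^{-3}$. He discretizes such densities to build approximating networks. We exchange the roles of inputs and centers, and discretize them at the samples to build dual certificates.

The results have the following features.
\begin{enumerate}
\item Recovery is exact. The neurons may be arbitrarily close, their number may exceed the dimension, and the sizes $|a_j|$ play no role.
\item Two neurons of the same sign at angle $\delta$ are resolved from about $\delta^{-1}$ samples. Two neurons of opposite signs need about $\delta^{-\beta}$ samples, where $\beta$ increases from $4/3$ to $3$ with the dimension.
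\item For wide teachers with random signs, the geometry enters through the single quantity $\sum\delta_j^{-3}$, provided that no equator is crowded.
\item The lower bounds hold for each individual configuration of centers.
\end{enumerate}

Section~\ref{relation} discusses earlier work and Section~\ref{prelim} sets up the problem. The results are stated in Section~\ref{main}. Section~\ref{prep} develops the kernel estimates. The upper bounds are proved in Section~\ref{upper} and the lower bounds in Section~\ref{lower}. The Appendix contains the probabilistic inequalities.

\section{Relation to other work}\label{relation}
\begin{enumerate}
\item Akiyama and Suzuki \cite{as} prove recovery, as the regularization vanishes, from polynomially many samples when the centers are orthonormal and the $a_j$ are positive. Their bound is polynomial in the dimension, which we keep fixed. We remove both assumptions on the teacher.
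\item Wang, Hua, Cand\`es and Pilanci \cite{whcp} give deterministic isometry conditions for recovery. For random data they obtain thresholds for a planted linear model and for a single normalized neuron, and asymptotic results for two neurons. Del Grande, Brune and Carioni \cite{dbc} study the piecewise linear structure of certificates, and derive sparse recovery from a non-degeneracy condition. These works do not give sample sizes in terms of the separation.
\item Zhou and Ge \cite{zg} construct a certificate for separated teachers of mixed signs under the population loss, as part of an analysis of gradient descent. Polynomial dependence on the separation is absorbed in their constants. A certificate built from a finite sample has kinks, and controlling them is a large part of our proof.
\item Off-the-grid compressed sensing \cite{tbsr,pkp} treats random samples of smooth features, which excludes the ReLU. From compressed sensing we borrow dual certificates \cite{dg,cf}, the use of random signs \cite{cr,tbsr}, and the golfing scheme of Gross \cite{gross}, which corrects a certificate repeatedly with fresh samples.
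\item The localization theorem and the dyadic splitting of the activation function are from \cite{mh}, which does not consider recovery. There, one quadrature formula is exact up to a fixed degree. We need a degree that varies with the center, and exactness at the centers of the teacher. The rate $n^{-1/2-3/(2q)}$ behind our exponent is that of zonoid approximation \cite{mat,bach}. The Fourier slice argument in Lemma~\ref{slice} is standard (cf.\ \cite{owss}), as is interpolation by bumps of nearest neighbor radius (cf.\ \cite{rz}).
\end{enumerate}

\section{Preliminaries}\label{prelim}

\subsection{Notation on the sphere}
Throughout, $q\ge2$. For $v,w\in\SS^q$ let $d(v,w)=\arccos|v\cdot w|$. A \emph{band of half-width $s$} is a set $\{w\in\SS^q:|w\cdot x|\le s\}$ with $x\in\SS^q$. For $0<s\le1/2$, let $b_{v,s}:\SS^q\to[0,1]$ be an even smooth function, equal to $1$ where $d(\cdot,v)\le s$ and to $0$ where $d(\cdot,v)\ge3s/2$, whose derivatives of order $k$ are $O(s^{-k})$.

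It is convenient to thicken the sphere. With $a_0=1/(2\sqrt{q+1})$, put
$$
X=\{x: a_0\le|x|_\infty\le2a_0\},\quad X'=\{x:a_0/2\le|x|\le2\},\quad S(w,s)=\{x\in X:|w\cdot x|\le s\}.
$$
Then $|x|\le1$ on $X$, and the slab $S(w,s)$ has volume comparable to $s$ for $s\le1$. A function $u$ on $X$ is identified with the measure $u\,dx$.

\medskip\noindent\textbf{Constant convention.} The letters $c,c_0,c_1,\dots$ denote positive constants depending only on $q$. The value of $c$ may change at each occurrence, and $A\sim A'$ means that $A/A'$ lies between two such constants.

\subsection{Recovery and certificates}
The teacher $f^*$ is a network \eqref{net} with $a_j\ne0$ and $w_j\ne\pm w_k$ for $j\neq k$. Let $\epsilon_j=\sgn a_j$, $\eps=(\epsilon_1,\dots,\epsilon_m)$, and
$$
\delta_j=\min_{k\ne j}d(w_j,w_k),\qquad \delta=\min_j\delta_j,\qquad \delta_-=\min_{\epsilon_j\ne\epsilon_k}d(w_j,w_k),
$$
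where an empty minimum is $\pi/2$. The samples $x_1,\dots,x_n$ are independent and uniform on $\SS^q$. Among the networks of any finite width that agree with $f^*$ on the samples there is one of least cost, by compactness and Carath\'eodory's theorem. We say that $f^*$ is \emph{recovered} if every such minimizer equals $f^*$ as a function.

Multiplying a sample by a positive number does not change the problem. In the proofs of the upper bounds we use independent factors that make $|x_i|_\infty$ uniform on $[a_0,2a_0]$. The samples then have a density $p\sim1$ on $X$.

For a measure $\mu$ on $X$, possibly vector valued, define
$$
T\mu(w)=\int(|w\cdot x|+w\cdot x)\,d\mu(x),\qquad
\J\mu=\Big(\int x\,d\mu,\ \int\sgn(w_1\cdot x)\,x\,d\mu,\ \dots,\ \int\sgn(w_m\cdot x)\,x\,d\mu\Big).
$$
The function $T\mu$ is even if and only if the first entry of $\J\mu$ is zero. In that case the other entries are the gradients of $T\mu$ at the $w_j$, since almost surely none of our measures charges a hyperplane $w_j^\perp$.

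\begin{lemma}\label{cert}
Suppose that $\J$ maps the scalar measures supported on the samples onto $\RR^{(m+1)(q+1)}$. Suppose also that for one such measure $\lambda$, the function $g=T\lambda$ is even, $g(w_j)=\epsilon_j$ for all $j$, and $|g|<1$ on $\SS^q\setminus\{\pm w_1,\dots,\pm w_m\}$. Then $f^*$ is recovered.
\end{lemma}
\begin{Proof}
If $\tilde f$ interpolates and has nonzero coefficients $\tilde a_k$ and centers $\tilde w_k$, then
$$
\sum|a_j|=2\int f^*d\lambda=2\int\tilde f\,d\lambda=\sum\tilde a_kg(\tilde w_k)\le\sum|\tilde a_k| .
$$
For a minimizer equality holds, so each $\tilde w_k$ is some $\pm w_j$. Hence $\tilde f-f^*=z_0\cdot x+\sum_j\gamma_j|w_j\cdot x|$ for some $z_0$ and $\gamma_j$. This function vanishes on the samples, so $(z_0,\gamma_1w_1,\dots,\gamma_mw_m)$ is orthogonal to the range of $\J$ and must be zero.
\end{Proof}

\subsection{The inverse operator}
The operator $\mathcal Cu(w)=\int_{\SS^q}|w\cdot y|u(y)\,dy$ multiplies the spherical harmonics of degree $2\ell$ by
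$$
\mu_\ell=\pm c\,(-1)^\ell\,\Gamma(\ell-1/2)/\Gamma(\ell+1+q/2),\qquad |\mu_\ell|\sim(\ell+1)^{-(q+3)/2};
$$
see \cite[Proposition~A.1]{mh}. It is therefore invertible on even smooth functions. Let $\D f$ be $(\log2)^{-1}\mathcal C^{-1}f$, extended to $\RR^{q+1}\setminus\{0\}$ with homogeneity of degree $-q-2$. In polar coordinates we find that
\begin{equation}\label{inverse}
T(\D f)=f\quad\text{on }\SS^q .
\end{equation}
Let $Z_\ell(x\cdot y)$ be the kernel of the projection onto the harmonics of degree $\ell$. The following is the second estimate of \cite[Theorem~5.2]{mh}, with $\alpha=q/2-1$ and $s=-(q+3)/2$.

\begin{theorem}[Mhaskar]\label{loc}
If $G$ is smooth and supported in $[1/4,1]$, then for integer $k\ge1$ and $|t|\le1$,
$$
\Big|\sum_\ell G(\ell/k)\mu_\ell^{-1}Z_{2\ell}(t)\Big|\le C(G)\,k^{q+2}(1+k|t|)^{-q-3}.
$$
\end{theorem}
As its proof shows, $C(G)$ depends only on $q$ and on bounds for finitely many derivatives of $G$.

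\section{Main results}\label{main}

The first theorem makes no assumption on the teacher.

\begin{theorem}\label{thmA}
Let $q\ge2$, and put
$$
\beta=\max\Big\{\frac{3q}{q+3},\frac{2q}{q+1}\Big\},\qquad N_1=\max\{2,\ \delta^{-1},\ \delta_-^{-\beta}\}.
$$
{\rm(a)} If $n\ge c\,(m+\log N_1)^{c}N_1$, then $f^*$ is recovered with probability at least $1-1/N_1$.\\
{\rm(b)} For every $n\ge1$, the probability that $f^*$ is recovered is at most $c\,(n/N_1)^{1/2}$.
\end{theorem}

The second theorem gives the joint dependence on the width and the separations.

\begin{theorem}\label{thmB}
Let $q\ge3$. Let the centers be arbitrary, and let the signs $\epsilon_j$ be independent, uniform, and independent of the samples. Put
$$
Q=\sum_{j=1}^m\delta_j^{-3},\qquad N_2=\max\{2,\ Q^{q/(q+3)}\}.
$$
{\rm(a)} Let $N\ge N_2$, and suppose that no band of half-width $1/N$ contains more than $A$ centers. If $n\ge c\,(A+\log N)^{c}N$, then $f^*$ is recovered with probability at least $1-1/N$.\\
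{\rm(b)} If $n\le cN_2$ (or $n\le cN_2/\log N_2$ when $q=3$), then $f^*$ is recovered with probability at most $2/3$.
\end{theorem}

\begin{cor}\label{capcor}
Let $q\ge3$ and $0<R\le\pi/2$. Draw the centers independently and uniformly from a cap of radius $R$, and the signs as in Theorem~\ref{thmB}. Put $N_0=mR^{-3q/(q+3)}$. As $m\to\infty$, uniformly in $R$, the probability of recovery tends to $1$ if $n\ge N_0(\log N_0)^c$. It is at most $2/3$ if $n\le cN_0/\log N_0$.
\end{cor}

\begin{rem}{\rm
For fixed $m$, the two parts of Theorem~\ref{thmA} match up to logarithms. The exponent $\beta$ is $4/3$, $3/2$, $12/7$ for $q=2,3,4$. Theorem~\ref{thmB}(a) is false for $q=2$, since for $m=2$ it would give the exponent $6/5$.
}\end{rem}

\begin{rem}{\rm
A packing argument gives $m\le cN_2$, so an average band of half-width $1/N_2$ contains a bounded number of centers. The two parts of Theorem~\ref{thmB} match up to logarithms whenever the most crowded such band contains polylogarithmically many. We do not know whether the factor $A$ can be removed.
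}\end{rem}

\begin{rem}{\rm
By homogeneity, the results hold for Gaussian inputs as well. The upper bounds also hold when neither network has a linear term, since Lemma~\ref{cert} still applies. The results concern global minimizers, and we have not optimized the powers of the logarithms or the dependence on $q$.
}\end{rem}

\section{Technical preparation}\label{prep}

\subsection{Consequences of equatorial localization}
Let $M=q+2$, and let $\mathcal L=\sum_{i<k}(w_i\partial_k-w_k\partial_i)^2$ be the Laplace--Beltrami operator.

\begin{lemma}\label{Dlemma}
Let $f$ be even and smooth on $\SS^q$, $0<s\le1$, and $f^\sharp=(I-s^2\mathcal L)^Mf$.\\
{\rm(a)} There is a function $H_s$, independent of $f$, with $|H_s(t)|\le c(s+|t|)^{-q-2}$ and
$$
\D f(y)=\int_{\SS^q}H_s(y\cdot w)f^\sharp(w)\,dw\quad(y\in\SS^q).
$$
Moreover, $\|\D f\|_{L^2(\SS^q)}\le cs^{-(q+3)/2}\|f^\sharp\|_{L^2(\SS^q)}$.\\
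{\rm(b)} If $f$ is supported where $d(\cdot,v)\le cs$, and its derivatives of order $k\le2M$ are bounded by $as^{-k}$, then
\begin{equation}\label{bump}
|\D f(y)|\le ca\,(s+|v\cdot y|)^{-2},\qquad y\in X'.
\end{equation}
{\rm(c)} Extend $f$ with homogeneity of degree $1$, and let $\partial_x$ denote the derivative along $x$. For $x,e\in\RR^{q+1}$,
\begin{equation}\label{commute}
(e\cdot y)\,\partial_x\D f(y)=-(x\cdot e)\,\D f(y)-\D\big[(x\cdot w)\,\partial_ef(w)\big](y).
\end{equation}
\end{lemma}
\begin{Proof}
Up to a constant, $H_s=\sum_\ell\mu_\ell^{-1}(1+2s^2\ell(2\ell+q-1))^{-M}Z_{2\ell}$. The $L^2$ bound follows from the size of these multipliers. Split the terms with $\ell\ge1$ by a smooth dyadic partition of unity $G_0(\ell/k)$, $k=2,4,\dots$, with $G_0$ supported in $[1/4,1]$. The functions
$$
t\mapsto G_0(t)(1+sk)^{2M}\big(1+2s^2kt(2kt+q-1)\big)^{-M}
$$
have derivatives bounded independently of $s$ and $k$. So Theorem~\ref{loc} gives
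$$
|H_s(t)|\le c+c\sum_kk^{q+2}(1+k|t|)^{-q-3}(1+sk)^{-2M}\le c(s+|t|)^{-q-2}.
$$
Part (b) follows by integrating this bound over a set of measure $cs^q$.

For (c), let $u$ be even and homogeneous of degree $-q-2$, and let $W$ be an invertible matrix. The integral $\int_{1\le\|y\|\le2}|w\cdot y|u(y)\,dy$ equals $(\log 2)\,\mathcal Cu(w)$ for every norm $\|\cdot\|$. A change of variables therefore gives $\mathcal C(u\circ W)=|\det W|^{-1}(\mathcal Cu)\circ W^{-T}$. Differentiate this at $t=0$ with $W=I+t\,xe^T$.
\end{Proof}

\begin{lemma}\label{slice}
Let $\eta\in C_c^\infty(\RR)$ satisfy $\hat\eta(t)=O(|t|^q)$ as $t\to0$. For $\vartheta\in L^2(\SS^q)$ and $s>0$,
$$
\int_{\RR^{q+1}}\Big|\int_{\SS^q}\eta(x\cdot w/s)\vartheta(w)\,dw\Big|^2dx\le C(\eta)\,s^{q+1}\|\vartheta\|_2^2 .
$$
\end{lemma}
\begin{Proof}
Write $\eta$ as a Fourier integral and use polar coordinates. The inner integral is then the inverse Fourier transform of $cs|\xi|^{-q}\sum_\pm\hat\eta(\pm s|\xi|)\vartheta(\pm\xi/|\xi|)$. By Plancherel's theorem, the left side is at most $cs^2\|\vartheta\|_2^2\int|\hat\eta(st)|^2|t|^{-q}dt$.
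\end{Proof}

\subsection{Standing assumptions and scales}\label{scales}
The two upper bounds are proved together. Until the end of Section~\ref{upper}, we assume that there are numbers $N\ge2$, $\Lambda\ge\log N$ and $\Delta_j$ with
\begin{equation}\label{H}
\sum_j\Delta_j^{-3}\le N^{1+3/q},\qquad\sum_j\Delta_j^{-4}\le N^{2+2/q},\qquad\delta\ge1/N,
\end{equation}
that no band of half-width $1/N$ contains more than $\Lambda$ centers, and that one of the following holds.
\begin{itemize}
\item[(I)] The signs are fixed, $m\le\Lambda$, and $\Delta_j=\delta_-$ for all $j$.
\item[(II)] The signs are random, and $\Delta_j=\delta_j$ for all $j$.
\end{itemize}
Let $B=\Lambda^\kappa$, and put
$$
r=2^{-L}\in\Big(\frac1{2BN},\frac1{BN}\Big],\qquad\tau=r/B,\qquad U=N^{1+1/q},
$$
where $L$ is an integer. We write $F\la F'$ if $F\le\Lambda^cF'$ with $c$ \emph{independent of $\kappa$}. The exponent $\kappa=\kappa(q)$ is chosen last. After that we assume, as we may, that $\Lambda$ exceeds a large constant. In particular, $\tau\ge e^{-4\Lambda}$ and $L\la1$.

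Every band of half-width $s\ge1/N$ is covered by $cNs$ bands of half-width $1/N$. For small $s$, displace the pole along the coordinate axes by multiples of $1/N$. For larger $s$, first cover the sphere by boundedly many thin bands. Hence
\begin{equation}\label{count}
\#\{j:|w_j\cdot x|\le s\}\le c\Lambda(1+Ns),\qquad x\in X',\ s\ge0.
\end{equation}
A cap of radius $s$ lies in a band of half-width $s$. Summing over dyadic ranges, we obtain for $s\ge cr$, $x\in X'$ and $w\in\SS^q$,
\begin{equation}\label{sums}
\sum_j\frac1{(s+|w_j\cdot x|)^2}\la\frac1{rs},\qquad\sum_j\frac1{s+d(w,w_j)}\la\frac1r,\qquad\sum_{k\ne j}\frac1{d(w_j,w_k)}\la N .
\end{equation}
We also need, for $v,w\in\SS^q$ and $s,s'\in[\tau,2]$,
\begin{equation}\label{twoslabs}
\int_X\frac{s\,dy}{(s+|v\cdot y|)^2\,(s'+|w\cdot y|)}\la\frac1{s+s'+d(v,w)} .
\end{equation}
The bounds $1/s$ and $1/s'$ follow by replacing one factor by its maximum. The bound $1/d(v,w)$ follows by using $v\cdot y$ and $w\cdot y$ as coordinates.

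The next definitions fix the resolution to which sampling errors will be corrected near each $w\in\SS^q$:
$$
V(w)=N^{1+3/q}+\sum_j\frac{\Delta_j^{-3}}{\Delta_j+d(w,w_j)},\qquad h(w)=\Big(\frac N{V(w)}\Big)^{1/3},\qquad\chi_w(x)=\frac1{h(w)+|w\cdot x|},
$$
$$
t(w)=\min_jd(w,w_j),\qquad\rho(w)=\max\{r,\min(h(w),t(w))\}.
$$
By \eqref{H}, $V\le2N^3$. Therefore
\begin{equation}\label{hbounds}
1/N\le h\le N^{-1/q},\qquad r\le\rho\le h,\qquad U^2/h\le NV .
\end{equation}

\begin{lemma}\label{rholemma}
The function $\rho$ is $1$-Lipschitz. For $x\in X$ and $r\le s\le s'$, the set $\{w:\rho(w)\le2s,\ |w\cdot x|\le s'\}$ has measure $\la s^qs'/r$.
\end{lemma}
\begin{Proof}
Along a geodesic, $|V'|\le V/t$ almost everywhere. So $|h'|\le h/(3t)\le1/3$ where $h\le t$, which gives the first claim.

If $\rho(w)\le2s$, then $t(w)\le2s$ or $h(w)\le2s$. By \eqref{count}, the first alternative accounts for $\la s'/r$ caps of radius $2s$. For the second, let $q'=\max(1,q/3)$. Since $q'\le q-1$, the mean of $d(\cdot,v)^{-q'}$ over the band is $\la1$ for every $v$. By Minkowski's inequality and \eqref{H}, the $L^{q'}$ mean of $V$ over the band is $\la N^{1+3/q}$. Hence the mean of $h^{-q}=(V/N)^{q/3}$ is $\la N\le1/r$. Now apply Markov's inequality.
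\end{Proof}

\subsection{An adapted kernel}
Let $\phi$ be the convolution of $|t|$ with an even function in $C_c^\infty(-1,1)$ that has integral $1$ and vanishing moments of orders $1,\dots,q+2$. Then $\phi(t)=|t|$ for $|t|\ge1$. The function $\psi(t)=\phi(t)-2\phi(t/2)$ is supported in $[-2,2]$, and it satisfies the hypothesis of Lemma~\ref{slice} together with its derivatives. Put $\omega(t)=|t|-r\phi(t/r)$, which is supported in $[-r,r]$. With $s$ running over $1/2,1/4,\dots,r$,
$$
|t|=\phi(t)+\sum_ss\,\psi(t/s)+\omega(t).
$$
By Lemma~\ref{rholemma}, there are even smooth functions $\theta_s:\SS^q\to[0,1]$, equal to $1$ on $\{\rho\le s\}$ and supported in $\{\rho\le2s\}$, whose derivatives of order $k$ are $O(s^{-k})$. Let $f_{s,x}(w)=\theta_s(w)\,s\,\psi(x\cdot w/s)$, and define
$$
K(x,y)=c_X\,x\cdot y+\D\Big[\phi(x\cdot\circ)+\sum_sf_{s,x}\Big](y),\qquad
R(x,w)=\omega(x\cdot w)+\sum_s(1-\theta_s(w))\,s\,\psi(x\cdot w/s),
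$$
where $c_X\int_Xyy^Tdy=I$. By \eqref{inverse} and the symmetry of $X$,
\begin{equation}\label{split}
|w\cdot x|+w\cdot x=T[K(x,\circ)](w)+R(x,w).
\end{equation}
Only scales $s<\rho(w)$ contribute to the sum in $R$. Hence
\begin{equation}\label{Rbound}
|R(x,w)|\le c\rho(w)1_{S(w,2\rho(w))}(x),\qquad\text{and}\quad R(x,w)=\omega(x\cdot w)\ \text{ if }t(w)\le r .
\end{equation}

\begin{prop}\label{Kprop}
For $x,y\in X$ and $w\in\SS^q$,
\begin{equation}\label{K12}
|K(x,y)|\la\frac1r,\qquad\int_{X'}\big(K(z,y)^2+r^2|\nabla_zK(z,y)|^2\big)dz\la\frac1r,
\end{equation}
\begin{equation}\label{K3}
\int_XK(x,z)^2\chi_w(z)\,dz\la\frac{\chi_w(x)}r .
\end{equation}
\end{prop}
\begin{Proof}
The first two terms of $K$ are bounded together with their derivatives, and there are $\la1$ scales. So it suffices to treat $\D f$ for one function $f=f_{s,x}$. We have $|f^\sharp|\le cs$, and by Lemma~\ref{rholemma} the support of $f$ has measure $\la s^{q+1}/r$. Lemma~\ref{Dlemma}(a) gives
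$$
|\D f|\la1/r,\qquad\|\D f\|_{L^2(X')}^2\la s^{-q-3}s^2s^{q+1}/r=1/r .
$$
This proves the first estimate in \eqref{K12}.

For the second, the product rule gives
$$
f_{s,z}^\sharp(w)=s\sum_{|\alpha|\le2M}z^\alpha\psi^{(|\alpha|)}(z\cdot w/s)\,\theta_{s,\alpha}(w),
$$
where the $\theta_{s,\alpha}$ are bounded by $c$, independent of $z$, and supported in $\{\rho\le2s\}$. Apply Lemma~\ref{slice} with $\vartheta=\theta_{s,\alpha}H_s(\circ\cdot y/|y|)$. By Lemma~\ref{rholemma}, summed over dyadic $s'$, we have $\|\vartheta\|_2^2\la s^{-q-3}/r$. Hence $\int_{X'}|\D f_{s,z}(y)|^2dz\la s^2s^{q+1}s^{-q-3}/r=1/r$. A derivative in $z$ produces terms of the same form, with an extra factor at most $c/s\le c/r$.

For \eqref{K3}, note that $|x\cdot w|\le2s$ on the support of $f$. So for a unit vector $e$, the function $(x\cdot w)\partial_ef$ obeys the same support and derivative bounds as $f$. Using \eqref{commute} with the coordinate vectors $e$, we get $\|\partial_x\D f\|_{L^2(X')}^2\la1/r$. Let $F$ be $\D f$ times a fixed smooth cutoff, equal to $1$ on $X$ and supported in $X'$. On each line parallel to $x$, we have $\sup F^2\le c\int|F\,\partial_xF|$. The integral of $\chi_w$ over the part of that line in $X'$ is $\la\chi_w(x)$. Integrating over the lines gives
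$$
\int F^2\chi_w\la\chi_w(x)\,\|F\|_2\|\partial_xF\|_2\la\chi_w(x)/r .
$$
\end{Proof}

\section{Proofs of the upper bounds}\label{upper}

We start from a smooth certificate $Tu_0$ and replace $u_0$ by its values at a batch of samples. The kernel $K$ turns the coarse part of the resulting error into a new and smaller density, which is treated in the same way with the next batch. Near the centers, the remaining error is pushed in the harmless direction. The densities are $\RR^m$-valued, with one coordinate for each neuron, and the signs are inserted only at the end.

For a function $u$ on $X$ with values in a Euclidean space, let $\|u\|_*$ be the least $a\ge0$ such that
$$
|u|\le aU\ \text{ on }X,\qquad\int_X|u|^2\chi_w\,dx\le a^2V(w)\ \text{ for all }w\in\SS^q .
$$
Put $Z=\bigcup_jS(w_j,\tau)$ and $O_j=\{w:t(w)=d(w,w_j)\le\Delta_j/8\}$. An event is called \emph{overwhelming} if it fails with probability at most $e^{c\Lambda-\Lambda^2}$.

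\begin{prop}\label{round}
Let $u:X\to\RR^m$ satisfy $\|u\|_*\le1$. From a batch of $\la1/\tau$ samples one can construct an $\RR^m$-valued measure $\lambda$ supported on the batch, and a function $u'$, such that the following hold with overwhelming probability. Here $E=T(\lambda+u'-u)$.
\begin{itemize}
\item[{\rm(a)}] $\|u'\|_*\le1/2$ and $\J(\lambda+u'-u)=0$.
\item[{\rm(b)}] $|\eps\cdot E|\la1/B$ on $\SS^q$.
\item[{\rm(c)}] $\epsilon_j\,\eps\cdot E(w)\le-\tau^2$ if $w\in O_j$ and $t(w)\ge\tau$.
\item[{\rm(d)}] $\epsilon_j\,\eps\cdot\lambda(\{x\})\le0$ if $x\in S(w_j,\tau)$.
\end{itemize}
In case {\rm(II)}, neither the construction nor the event in {\rm(a)} involves the signs. A simplified construction, valid for $u$ with values in any Euclidean space, gives {\rm(a)} with $\lambda=0$ on $Z$ and $|\lambda|(X)\le cU$.
\end{prop}

\begin{Proof}
The random functions of $w$ or $y$ that we bound uniformly have Lipschitz constants at most $e^{c\Lambda}$, while the asserted bounds are at least $e^{-c\Lambda}$. Also, $h$ and $V$ change by bounded factors over distances at most $r$. So it suffices to apply Lemma~\ref{prob} on nets of $e^{c\Lambda}$ points, and at dyadic slab widths. The slabs in our bounds are wide enough to allow for this.

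\medskip\noindent\textbf{Step 1: clearing the set $Z$.}
Tile $X$ by equal cubes of side $r_0\sim\Lambda^2\tau$. By \eqref{count}, a cube $\Omega$ meets at most $c\Lambda$ of the slabs in $Z$, so $|\Omega\cap Z|\le c|\Omega|/\Lambda$. On affine functions, the $L^2$ norms over $\Omega$ and $\Omega\setminus Z$ are therefore comparable. Hence there is a function $\bar u$, zero on $Z$ and affine on each $\Omega\setminus Z$, such that $\bar u-u$ is orthogonal to the affine functions on each cube, and
$$
\sup_\Omega|\bar u|^2\le c|\Omega|^{-1}\int_\Omega|u|^2 .
$$
Since $\chi_w$ is constant on each cube up to a bounded factor, $\|\bar u\|_*\le c$.

\medskip\noindent\textbf{Step 2: sampling.}
Take $n_0=\lceil1/\tau\rceil$ samples, write $\mathsf d_x$ for the unit mass at $x$, and put
$$
\lambda_0=\frac1{n_0}\sum_i\frac{\bar u(x_i)}{p(x_i)}\,\mathsf d_{x_i},\qquad\zeta_0=\lambda_0-\bar u,\qquad
\nu_0=\tau^2\sum_i|\bar u(x_i)|^2\mathsf d_{x_i}+\tau(1+|u|^2+|\bar u|^2)\,dx .
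$$
The function $D=T(\bar u-u)$ is even. Only cubes that meet $w^\perp$ contribute to $D(w)$ or $\nabla D(w)$, and they lie in $S(w,cr_0)$. By the Schwarz inequality, for $1/2\le|w|\le1$,
\begin{equation}\label{Dbound}
|D(w)|/r+|\nabla D(w)|\la\nu_0(S(w,r/2))^{1/2}.
\end{equation}

\medskip\noindent\textbf{Step 3: kinks of the right sign.}
For each $j$, let $e$ run over an orthonormal basis of $w_j^\perp$ and its negative. Consider the $2q$ regions
$$
\Big\{x\in X:\ \big|x/|x|-e\big|\le\tfrac1{2\sqrt q},\ \ 0<w_j\cdot x\le c_0\tau\Big\}\setminus\bigcup_{k\ne j}S(w_k,2r),
$$
where $c_0\le1$ is small. Each removed slab takes away volume at most $c\tau r/d(w_j,w_k)$. By \eqref{sums}, the total removed is $\la\tau/B$. So the regions have volume $\sim\tau$, and all $2qm$ of them are disjoint. With overwhelming probability, each contains one of $\lceil\Lambda^3/\tau\rceil$ further samples. Select the first in each region, and let $\Xi_j$ be the set of the $2q$ points selected for $j$. Given which samples fall in which regions, the selected points are independent, and those in $\Xi_j$ have densities at most $c/\tau$ on $S(w_j,\tau)$.

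Let $w=w_j\cos t+e'\sin t$, with $e'$ a unit vector in $w_j^\perp$ and $\tau\le t\le r$. One of the vectors $e$ has $e\cdot e'\le-q^{-1/2}$. So, if $c_0$ is small enough,
\begin{equation}\label{cross}
w\cdot\xi\le-ct\quad\text{for some }\xi\in\Xi_j .
\end{equation}
Let $\mathbf e_j$ be the coordinate vectors of $\RR^m$. With $c_2$ to be fixed in Step 6, define
$$
\alpha_j=\Lambda^{c_2}\nu_0(S(w_j,2r))^{1/2},\qquad\lambda_1=-\sum_j\alpha_j\mathbf e_j\sum_{\xi\in\Xi_j}\mathsf d_\xi,\qquad\nu_1=\sum_j\alpha_j^2\sum_{\xi\in\Xi_j}\mathsf d_\xi .
$$
Put $\lambda=\lambda_0+\lambda_1$, $\zeta=\zeta_0+\lambda_1$ and $\nu=\nu_0+\nu_1$. Part (d) is immediate.

Let $F$ be a fixed bounded function on $X$ with values in a Hilbert space. With overwhelming probability,
\begin{equation}\label{noise}
\Big\|\int F\otimes d\zeta_0\Big\|^2\la\int\|F\|^2d\nu_0,\qquad\Big\|\int F\otimes d\zeta\Big\|^2\la\int\|F\|^2d\nu .
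\end{equation}
The first bound is Lemma~\ref{prob}(b). The second follows from the first and the orthogonality of the $\mathbf e_j$.

\medskip\noindent\textbf{Step 4: the size of $\nu$.}
We claim that for $w\in\SS^q$, $y\in X$ and $s\ge r$,
\begin{equation}\label{energy}
\nu(S(w,s))\la\tau U^2s,\qquad\int\chi_w\,d\nu\la\tau V(w),\qquad\int K(x,y)^2d\nu(x)\la U^2/B .
\end{equation}
For fixed $F\ge0$, Lemma~\ref{prob}(a) gives
$$
\int F\,d\nu_0\la\tau\int F\,(1+|u|^2+|\bar u|^2)\,dx+\tau^2U^2\sup F .
$$
With \eqref{hbounds} and \eqref{K12}, this proves \eqref{energy} for $\nu_0$. In particular, $\alpha_j^2\la r\tau U^2$. Conditioning on the first $n_0$ samples and using Lemma~\ref{prob}(a) again, we get
$$
\int F\,d\nu_1\la\sum_j\frac{\alpha_j^2}\tau\int_{S(w_j,\tau)}F\,dx+r\tau U^2\sup F .
$$
In each of the three cases, the last term satisfies the bound in \eqref{energy}. We estimate the sum.

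For $F=1_{S(w,s)}$, \eqref{twoslabs} and \eqref{sums} bound it by $\la r\tau U^2\sum_js/(s+d(w,w_j))\la\tau U^2s$.

For $F=\chi_w$, \eqref{twoslabs} bounds it by $\la\sum_j\alpha_j^2/(h(w)+d(w,w_j))$. On $S(w_j,2r)$ we have $1/(h(w)+d(w,w_j))\le c\chi_w$, and by \eqref{count} each point lies in $\la1$ of these slabs. So the sum is $\la\int\chi_w\,d\nu_0$.

For $F=K(\circ,y)^2$, the fundamental theorem of calculus in the direction $w_j$ gives
$$
\frac1\tau\int_{S(w_j,\tau)}K^2dx\le\frac cr\int_{x\in X',\,|w_j\cdot x|\le2r}(K^2+r^2|\nabla_xK|^2)\,dx .
$$
By \eqref{count} and \eqref{K12}, the sum is $\la r\tau U^2/r^2=U^2/B$. This proves \eqref{energy}.

Now put $\sigma(w)=\rho(w)\,\nu(S(w,4\rho(w)))^{1/2}$. Then $\sigma^2\ge cr^3\tau$, and $\sigma(w)^2\le ch(w)^3\int\chi_w\,d\nu\la N\tau$. Thus
\begin{equation}\label{sigma}
\tau^2\le\sigma(w)\la1/B .
\end{equation}

\medskip\noindent\textbf{Step 5: the correction.}
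Let $G(w)=\int R(x,w)\,d\zeta(x)+D(w)$. By \eqref{Rbound}, where $t(w)\le r$ this agrees with $\int\omega(w\cdot x)\,d\zeta+D(w)$, which is defined for all $w\in\RR^{q+1}$. Let $P_j$ be the first order Taylor polynomial of the latter function at $w_j$. We use $P_j$ on the hemisphere around $w_j$ and extend it evenly. By \eqref{noise} and \eqref{Dbound},
\begin{equation}\label{jet}
|P_j(w_j)|+r|\nabla P_j|\la r\,\nu(S(w_j,r))^{1/2}.
\end{equation}
Put $\tilde G=G-\sum_jb_{w_j,r}P_j$. The cutoffs here have disjoint supports, since $\delta\ge Br$. From \eqref{Rbound}, \eqref{noise}, \eqref{Dbound} and \eqref{jet}, we obtain
\begin{equation}\label{Gbound}
|\tilde G(w)|\la\sigma(w),\qquad w\in\SS^q .
\end{equation}

For dyadic $s$, let $\eta_s:\SS^q\to[0,1]$ be even and smooth, equal to $0$ where $t(w)\le s/2$ and to $1$ where $t(w)\ge s$, with derivatives of order $k$ that are $O(s^{-k})$. With a small power of two $c_1$ and an exponent $c_3$, both fixed in Step 6, define
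$$
\Theta=\sum_j\mathbf e_j\sum_{c_1r\le s\le\Delta_j/8}\gamma_{j,s}\,b_{w_j,2s}\,\eta_s,\qquad\gamma_{j,s}=\Lambda^{c_3}\sup_{d(w,w_j)\le2s}\sigma(w).
$$
Since $\rho(w)\le cs$ in this supremum, $\gamma_{j,s}^2\la s^2\nu(S(w_j,cs))$. Finally, let
$$
u'=-u_1-u_2,\qquad u_1(y)=\int K(x,y)\,d\zeta(x),\qquad u_2=\D\Big[\sum_jb_{w_j,r}P_j+\Theta\Big].
$$
By \eqref{inverse} and \eqref{split}, $E=\tilde G-\Theta$. This function is even and vanishes with its first derivatives at every $w_j$. Hence $\J(\lambda+u'-u)=0$.

By \eqref{noise} and \eqref{energy}, $|u_1|^2\la U^2/B$. Next apply \eqref{noise} to $F(x)=K(x,\circ)$, regarded as an element of $L^2(X,\chi_w\,dy)$. With \eqref{K3} and \eqref{energy}, this gives
$$
\int|u_1|^2\chi_w\,dy\la r^{-1}\int\chi_w\,d\nu\la V(w)/B .
$$
For $u_2$, use \eqref{bump}, \eqref{jet} and the bound on $\gamma_{j,s}$. For the terms $P_j$, use also the Schwarz inequality in $j$ with the first sum in \eqref{sums}. The result is
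$$
|u_2(y)|^2\la\sum_{c_1r\le s\le1}\ \sum_j\frac{\nu(S(w_j,cs))}{(s+|w_j\cdot y|)^2}.
$$
By \eqref{energy} and \eqref{sums}, this is $\la U^2/B$. By \eqref{twoslabs}, the integral of $\chi_w(y)(s+|w_j\cdot y|)^{-2}$ over $X$ is $\la s^{-1}\chi_w(x)$ for every $x\in S(w_j,cs)$. By \eqref{count}, each $x$ lies in $\la s/r$ of these slabs. Therefore $\int|u_2|^2\chi_w\,dy\la r^{-1}\int\chi_w\,d\nu\la V(w)/B$.

Altogether $\|u'\|_*^2\la1/B$, which proves (a) when $\kappa$ is large. The simplified construction omits $\lambda_1$, $\nu_1$ and $\Theta$. The proof of (a) is unchanged.

\medskip\noindent\textbf{Step 6: the signs.}
Let $F:\SS^q\to\RR^m$ have Lipschitz constant at most $e^{c\Lambda}$, and in case (II) be independent of the signs. Then
\begin{equation}\label{signs}
|\eps\cdot F(w)|\la|F(w)|+\tau^3,\qquad w\in\SS^q .
\end{equation}
In case (I) this is the Schwarz inequality. In case (II) it holds with overwhelming probability, by Hoeffding's inequality on a net. In particular, $|\eps\cdot\tilde G|\la\sigma$. At any point, $\Theta$ has at most $m\le\Lambda$ nonzero coordinates in case (I), and at most one in case (II). Together with \eqref{sigma}, this proves (b).

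Let $w\in O_j$, and write $t=t(w)$. If the $k$-th coordinate of $\Theta(w)$ is nonzero, then $d(w_j,w_k)\le\Delta_j/8+3\Delta_k/8<\max(\Delta_j,\Delta_k)$. In both cases this forces $\epsilon_k=\epsilon_j$. So $\epsilon_j\,\eps\cdot\Theta(w)$ is at least the $j$-th coordinate of $\Theta(w)$, which is nonnegative.

Suppose first that $\tau\le t\le c_1r$. By evenness we may assume that $w\cdot w_j>0$. Put
$$
R_j(x)=\omega(w\cdot x)-\omega(w_j\cdot x)-\omega'(w_j\cdot x)\,(w-w_j)\cdot x,\qquad\text{so that}\quad|R_j|\le ct\,1_{S(w_j,2r)} .
$$
Then $\tilde G(w)=\tilde G_0(w)+\int R_j\,d\lambda_1$, where
$$
\tilde G_0(w)=\int R_j\,d\zeta_0+D(w)-D(w_j)-\nabla D(w_j)\cdot(w-w_j).
$$
By \eqref{noise}, \eqref{Dbound} and \eqref{signs},
\begin{equation}\label{bulk}
|\eps\cdot\tilde G_0(w)|\la t\,\nu_0(S(w_j,2r))^{1/2},
\end{equation}
with an exponent that does not involve $c_2$ or $c_3$. The function $R_j$ vanishes on $\Xi_k$ for $k\ne j$. For $\xi\in\Xi_j$, we have $R_j(\xi)=2(-w\cdot\xi)_++O(t^2/r)$. By \eqref{cross}, if $c_1$ is small, then
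$$
\epsilon_j\,\eps\cdot\int R_j\,d\lambda_1=-\alpha_j\sum_{\xi\in\Xi_j}R_j(\xi)\le-c\,\alpha_jt .
$$
Choose $c_2$ to exceed the exponent in \eqref{bulk} by $1$. Then $\epsilon_j\,\eps\cdot E(w)\le-t\,\nu_0(S(w_j,2r))^{1/2}\le-c\tau\sqrt{r\tau}\le-\tau^2$.

Suppose next that $t>c_1r$, and take the dyadic $s$ with $s\le t<2s$. The $j$-th coordinate of $\Theta(w)$ is at least $\gamma_{j,s}\ge\Lambda^{c_3}\sigma(w)$. The exponent in $|\eps\cdot\tilde G|\la\sigma$ does not involve $c_3$. So we may choose $c_3$ such that $\epsilon_j\,\eps\cdot E(w)\le-\sigma(w)\le-\tau^2$. This proves (c).
\end{Proof}

Iterating the proposition leaves a very small residual. The next lemma removes it exactly.

\begin{lemma}\label{rightinv}
With overwhelming probability, a batch of $\la1/\tau$ samples has the following property. For every $z\in\RR^{(m+1)(q+1)}$ there is a measure $\mu$, supported on the samples outside $Z$, with $\J\mu=z$ and $|\mu|(X)\le e^{c\Lambda}|z|$.
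\end{lemma}
\begin{Proof}
For $z=(z_0,\dots,z_m)$, let
$$
u_z(y)=c_X\,z_0\cdot y+\D\Big[\sum_jb_{w_j,r}(w)\sgn(w\cdot w_j)\,z_j\cdot w\Big](y).
$$
Then $\J u_z=z$. Let $u$ be the function whose coordinates are the $u_z$, with $z$ running over the standard basis. Then $\J u$ is the identity matrix and $\|u\|_*\le e^{c\Lambda}$. Apply the simplified construction $c\Lambda$ times, rescaling the density and using fresh samples each time. The sum $\lambda$ of the resulting measures has $|\lambda|(X)\le e^{c\Lambda}$, and the matrix $\J\lambda$ is within $1/2$ of the identity in operator norm. Inverting this matrix proves the lemma.
\end{Proof}

\noindent\textsc{Proof of Theorems~\ref{thmA}(a) and \ref{thmB}(a).}
For Theorem~\ref{thmA}, the standing assumptions hold in case (I) with $N=mN_1$ and $\Lambda=m+\log N$, since $3/\beta\le1+3/q$ and $4/\beta\le2+2/q$. For Theorem~\ref{thmB}, they hold in case (II) with $\Lambda=A+\log N$. Indeed, $\delta\ge Q^{-1/3}\ge1/N$, and $\sum\delta_j^{-4}\le Q^{4/3}\le N^{2+2/q}$ because $q\ge3$. It remains to show that $\Lambda^cN$ samples give recovery with overwhelming probability.

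Let $b_j=b_{w_j,\Delta_j/16}$ and $\tilde b_j=b_j\prod_{k<j}(1-b_k)$. In case (II) the supports are disjoint, so $\tilde b_j=b_j$. In case (I), two supports can meet only if the signs agree. Hence $g_0=\sum\epsilon_j\tilde b_j$ vanishes outside $\bigcup O_j$, satisfies $0\le\epsilon_jg_0\le1$ on $O_j$, and equals $\epsilon_j$ near $w_j$. Put $u_0=(\D\tilde b_j)_{j=1}^m$, so that $T(\eps\cdot u_0)=g_0$. By \eqref{bump},
$$
|u_0(y)|^2\la\sum_j\Delta_j^{-2}(\Delta_j+|w_j\cdot y|)^{-2}.
$$
So \eqref{H} and \eqref{twoslabs} give $a:=\max(1,\|u_0\|_*)\la1$.

For $k=0,\dots,k_0-1$, apply Proposition~\ref{round} to $2^ku^{(k)}/a$ with a fresh batch, where $u^{(0)}=u_0$. Multiply the outputs by $2^{-k}a$, and call them $\lambda^{(k)}$, $u^{(k+1)}$ and $E^{(k)}$. With one more batch, Lemma~\ref{rightinv} provides $\mu$ with $\J\mu=\J(\eps\cdot u^{(k_0)})$. Put $\lambda=\mu+\sum_k\eps\cdot\lambda^{(k)}$. Then $\J\lambda=\J(\eps\cdot u_0)$, and
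$$
g:=T\lambda=g_0+\sum_k\eps\cdot E^{(k)}+T\big(\mu-\eps\cdot u^{(k_0)}\big).
$$
The last term is at most $e^{c\Lambda}2^{-k_0}\le\tau^2/2$ for a suitable $k_0\le c\Lambda$. In all, we have used $\la1/\tau\le2B^2N$ samples.

The identity for $\J\lambda$ shows that $g$ is even, that $g(w_j)=\epsilon_j$, and that $\nabla g(w_j)=\epsilon_jw_j$. By (b), $|g-g_0|\le1/2$ when $\kappa$ is large. So $|g|\le1/2$ outside $\bigcup O_j$, and $\epsilon_jg\ge-1/2$ on $O_j$. If $w\in O_j$ and $t(w)\ge\tau$, then (c) gives $\epsilon_jg(w)\le1-\tau^2/2$. Finally, let $0<d(w,w_j)<\tau$ and $w\cdot w_j>0$. Then
$$
\epsilon_jg(w)=w\cdot w_j+\epsilon_j\int\big(|w\cdot x|-\sgn(w_j\cdot x)\,w\cdot x\big)\,d\lambda(x).
$$
The integrand is nonnegative and vanishes outside $S(w_j,\tau)$. On that slab $\mu=0$, so $\epsilon_j\lambda\le0$ by (d). Thus $\epsilon_jg(w)\le w\cdot w_j<1$. Lemmas~\ref{cert} and \ref{rightinv} complete the proof. \qed

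\section{Proofs of the lower bounds and of the corollary}\label{lower}

In this section the samples lie on $\SS^q$, and norms refer to the uniform probability measure. We perturb the teacher so as to lower its cost, and then repair its values at the samples. The first lemma bounds the cost of the repair.

\begin{lemma}\label{repair}
Let $F$ be a bounded function independent of the samples, and let $\mathsf c(F)$ be the least cost of a network that agrees with $F$ at $x_1,\dots,x_n$. Then
$$
\EE\,\mathsf c(F)\le cn^{1+1/q}\|F\|_1\quad(q\ge2),\qquad\EE\,\mathsf c(F)\le cn^{(q+3)/(2q)}\|F\|_2\quad(q\ge4).
$$
For $q=3$, the second bound holds with an extra factor $\log(2n)$.
\end{lemma}
\begin{Proof}
Let $s_i$ be the largest dyadic number not exceeding $n^{-1/q}$ or any $d(x_i,x_k)$, $k\ne i$. Given $x_i$, the probability that $s_i=s$ is at most $cns^q$. Put $f_s=\sum_{i:\,s_i=s}F(x_i)\,b_{x_i,s/4}$. All these bumps have disjoint supports, and $\sum_sf_s$ agrees with $F$ on the samples. The function $f_s$ is a continuous network of cost $c\|\D f_s\|_1$. So Carath\'eodory's theorem gives $\mathsf c(F)\le c\sum_s\|\D f_s\|_1$. By \eqref{bump} and Lemma~\ref{Dlemma}(a), respectively,
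$$
\|\D f_s\|_1\le\frac cs\sum_{s_i=s}|F(x_i)|,\qquad\|\D f_s\|_2^2\le\frac c{s^3}\sum_{s_i=s}F(x_i)^2 .
$$
Hence $\EE\|\D f_s\|_1\le c\min\{n^2s^{q-1}\|F\|_1,\ ns^{(q-3)/2}\|F\|_2\}$. Now sum over $s\le n^{-1/q}$. For the last assertion, use the second term when $s\ge n^{-2}$ and the first term otherwise.
\end{Proof}

Consider a family of disjoint pairs $P=(j,k)$, and let $d_P=d(w_j,w_k)$. Replacing $w_k$ by $-w_k$ changes only the linear term, so we may assume that $w_j\cdot w_k\ge0$. The wedge $W_P$ on which $w_j\cdot x$ and $w_k\cdot x$ have opposite signs has probability $d_P/\pi$. Put $v_P=\epsilon_jw_j-\epsilon_kw_k$.

\begin{lemma}\label{perturb}
Let $\gamma_P\ge0$ and $F(x)=\sum_P\gamma_P1_{W_P}(x)\sgn(w_j\cdot x)\,v_P\cdot x$. Almost surely, if $\mathsf c(F)<\sum_P\gamma_P|v_P|^2$, then $f^*$ is not recovered.
\end{lemma}
\begin{Proof}
Up to a linear term, $f^*=\frac12\sum_j\epsilon_j|z_j\cdot x|$ with $z_j=|a_j|w_j$, and its cost is $\sum|z_j|$. For each pair, replace $z_j$ by $z_j-t\gamma_P\epsilon_jv_P$ and $z_k$ by $z_k+t\gamma_P\epsilon_kv_P$. The cost changes by $-t\sum\gamma_P|v_P|^2+O(t^2)$. For small $t>0$, the value at each sample changes by exactly $-tF(x_i)$. Adding $t$ times a least cost interpolant of $F$ produces an interpolant of $f^*$ whose cost is less than $\sum|a_j|$. On the other hand, every network equal to $f^*$ costs at least $\sum|a_j|$, because it must have the same kink on each hyperplane $w_j^\perp$.
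\end{Proof}

If $\epsilon_j\ne\epsilon_k$, then $v_P=\epsilon_j(w_j+w_k)$. In that case
\begin{equation}\label{wedge}
|v_P|^2\ge2,\qquad|v_P\cdot x|\le|(w_j-w_k)\cdot x|\le d_P\ \text{ on }W_P .
\end{equation}

\noindent\textsc{Proof of Theorem~\ref{thmA}(b).}
We may assume that $N_1>2$ and $n\le N_1$. Suppose that $N_1=\delta^{-1}$, and take a single pair with $d_P=\delta$ and $\gamma_P=1$. If no sample lies in $W_P$, then $\mathsf c(F)=0$ and recovery fails. So the probability of recovery is at most $n\delta/\pi$.

Otherwise $N_1=\delta_-^{-\beta}$, and we take a pair of opposite signs with $d_P=\delta_-$ and $\gamma_P=1$. By \eqref{wedge}, $\|F\|_1\le\delta_-^2$ and $\|F\|_2\le\delta_-^{3/2}$. By Lemma~\ref{perturb} and Markov's inequality, the probability of recovery is at most $\EE\,\mathsf c(F)/2$. By Lemma~\ref{repair}, this is at most $c(n/N_1)^{1+1/q}$ for $q=2,3$, and at most $c(n/N_1)^{(q+3)/(2q)}$ for $q\ge4$. \qed

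\noindent\textsc{Proof of Theorem~\ref{thmB}(b).}
We may assume that $N_2>2$, so that $m\ge2$. Go through the indices $j$ in order of increasing $\delta_j$, and pair $j$ with a nearest center if both are still unpaired. Every $w_j$ is then within $\delta_j$ of a member of a pair $P$ with $d_P\le\delta_j$, and we charge $j$ to that pair. The centers charged to $P$ with $\delta_j\in[s,2s]$ are $s$-separated and lie within $2s$ of its members, so there are at most $c$ of them. Summing over dyadic multiples $s$ of $d_P$ gives $Q':=\sum_Pd_P^{-3}\ge cQ$.

Take $\gamma_P=d_P^{-3}$ if the signs in $P$ are opposite, and $\gamma_P=0$ otherwise. By symmetry and \eqref{wedge}, $\sum\gamma_P|v_P|^2\ge Q'$ with probability at least $1/2$. The terms of $F$ are independent and have mean zero with respect to the signs. Hence $\EE\|F\|_2^2\le\sum_Pd_P^{-6}d_P^3=Q'$. By Lemma~\ref{repair} and the assumption on $n$, we have $\EE\,\mathsf c(F)\le Q'/6$. So with probability at least $1/2-1/6$, the hypothesis of Lemma~\ref{perturb} holds. \qed

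\noindent\textsc{Proof of Corollary~\ref{capcor}.}
The caps of radii $\delta_j/2$ around the centers are disjoint, so $\sum\delta_j^q\le cR^q$. H\"older's inequality gives $Q\ge cm^{1+3/q}R^{-3}=cN_0^{1+3/q}$, and Theorem~\ref{thmB}(b) yields the second assertion.

For the first, note that $\delta_j\le s$ with probability at most $cm(s/R)^q$. Hence $\delta\ge R/m$ with probability $1-O(1/m)$, and
$$
\EE\big[\delta_j^{-3}1_{\{\delta_j\ge R/m\}}\big]\le cR^{-3}m^{3/q}\log m .
$$
By Markov's inequality, $N=N_0\log^2m$ satisfies $N\ge N_2$ with probability tending to $1$. The number of centers in a fixed band of half-width $2/N$ is binomial with mean at most $cm/(RN)\le c$. It exceeds $\log N$ with probability at most $(c/\log N)^{\log N}$. A union bound over a $1/N$-net of poles shows that we may take $A=\log N$, with probability tending to $1$. Now apply Theorem~\ref{thmB}(a). \qed

\appendix
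\section{Appendix: Two probabilistic inequalities}

\begin{lemma}\label{prob}
Let $\Lambda\ge1$, and let $Y_i$ be finitely many independent bounded random variables. Each of the following holds with probability at least $1-e^{-\Lambda^2}$.\\
{\rm(a)} If $0\le Y_i\le a$, then $\sum Y_i\le2\sum\EE Y_i+\Lambda^2a$.\\
{\rm(b)} If the $Y_i$ take values in a separable Hilbert space, then
$$
\Big\|\sum(Y_i-\EE Y_i)\Big\|^2\le c\Lambda^2\sum\big(\|Y_i\|^2+\EE\|Y_i\|^2\big).
$$
\end{lemma}
\begin{Proof}
Part (a) follows from Markov's inequality and the bound $\EE\exp(Y_i/a)\le\exp(2\EE Y_i/a)$.

For (b), we use symmetrization. Let $Y_i'$ be an independent copy, and put $v=\sum\EE\|Y_i\|^2$. With probability at least $1/2$, both $\|\sum(Y_i'-\EE Y_i)\|^2$ and $\sum\|Y_i'\|^2$ are at most $4v$. If this happens and the asserted inequality fails with a large constant $c$, then
$$
\Big\|\sum(Y_i-Y_i')\Big\|^2>6\Lambda^2\sum\|Y_i-Y_i'\|^2 .
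$$
The differences are symmetric, so we may multiply them by independent uniform signs $\varepsilon_i$. For fixed vectors $y_i$, the event $\|\sum\varepsilon_iy_i\|^2>t\sum\|y_i\|^2$ has probability at most $2e^{-t/2}$ \cite[Theorem~3.5]{pin}. The failure probability is therefore at most $4e^{-3\Lambda^2}\le e^{-\Lambda^2}$.
\end{Proof}

\end{document}
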